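# Coupled generation without a model for the label distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

An indirect generator estimates the law of an instance $X$ given a label $Y$ by applying Bayes' rule to estimates of $p_X$ and $p_{Y|X}$. Dai, Shen and Wong bounded its error by the sum of the two estimation errors. The second error includes the cost of learning the label distribution, and it need not vanish when the labels are prompts or embeddings. We show that only the odds ratio of $(X,Y)$ has to be modeled. Our generator is built from random matchings of instances to labels. With $n$ labeled pairs, a completely unknown label distribution adds at most a constant times $\sigma_n\log(e/\sigma_n)$ to its squared Hellinger error, where $\sigma_n=\mathbb E\min\{1,p_{X,Y}/(n\,p_Xp_Y)\}$. The bound has exponential tails, allows misspecification, and needs no boundedness, smoothness or moment condition. The same generator attains the earlier rate under weaker hypotheses. We also show that a term of order $\chi^2/n$ is necessary, where $\chi^2$ is the chi-square information. When the maximal correlation is bounded away from one, we determine the worst-case minimax rate up to constants.

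**Keywords:** Conditional density estimation, Minimax rate, Odds ratio, Permanent, Semisupervised generation.

## 1 Introduction

Instance generation asks for the conditional law of an instance $X$, such as a sentence, given a label $Y$, such as its topic. Often $n$ labeled pairs come with a much larger number $\tilde n$ of unlabeled instances. Dai, Shen and Wong [7] use the latter through an indirect generator. Their main result, Theorem 1 of [7], bounds its Hellinger error by $2(\eta_m+\eta_b)$. Here $\eta_m$ is a rate for estimating $p_X$ from $n+\tilde n$ instances, and $\eta_b$ is a rate for estimating $p_{Y|X}$ from $n$ pairs.

A model for $p_{Y|X}$ must describe the labels themselves, which can be much harder than describing their association with the instances. For example, the embedded topic in the benchmark of [7] takes five values in $\mathbb R^{128}$ but is modeled as Gaussian. Yet the label distribution cannot simply be ignored. If $p_{X,Y}=a(x)k(x,y)b(y)$, then
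$$
p_{X|Y}(x|y)\ \propto\ \frac{p_X(x)\,k(x,y)}{\int k(x,y')b(y')\,dy'}. \tag{1}
$$
Thus the infinite-dimensional nuisance $b$ matters even when $p_X$ and $k$ are known.

In the literature, the $\rho$-estimators of Baraud and Birgé [3] remove the need for bracketing and allow Hellinger misspecification. Applied to the two factors of Bayes' rule, they still pay for all of $p_{Y|X}$. Recent analyses of semisupervised generation [6, 13, 18] treat particular generative architectures under structural assumptions. Odds ratio models are classical [5, 15], with a theory aimed mainly at asymptotic inference on the odds ratio. The factorization $akb$ also underlies entropic optimal transport. There, [16] proposes a semisupervised method, and [17] obtains parametric rates for a known bounded cost, with constants exponential in the bound. The theory of contrastive learning in [14] is also close. Its optimal score is the full function $\log\{p_{X,Y}/(p_Xp_Y)\}$, which its main bounds assume to be bounded.

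Our main contribution is to replace $\eta_b$ by the complexity of $k$ alone, plus a term that depends only on the strength of the dependence between $X$ and $Y$. The functions $a$ and $b$ are unrestricted. Lower bounds show that the added term is needed, up to its logarithmic factor. The results concern a new generator, not the penalized likelihood estimator of [7]. They are statistical, and we make no claim of computational efficiency.

Several ingredients are borrowed. Removing nuisance functions by conditioning on unordered samples goes back to Kalbfleisch [12], and random matchings of independent samples are studied in [10]. The cycle expansion of a permanent's second moment comes from the broken sample problem [2, 11]. We also use online-to-batch conversion [4, 21], a standard Hellinger affinity argument (see [22]), the forward and reverse martingale argument of [1], and the selection rule of [3]. To our knowledge, the use of random matchings as a universal code for instances given labels is new, as are the resulting bounds.

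Section 2 constructs the generators, and Section 3 states the upper and lower bounds. Section 4 treats sentence generation. All proofs are in the Appendix.

## 2 Methods

Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent with density $p$ with respect to a product $\mu\otimes\nu$ of $\sigma$-finite measures. The unlabeled instances are independent of these pairs and of each other, and have density $p_X$. The measure $\nu$ is needed only when a model for $p_{Y|X}$ is supplied. Otherwise it may be the unknown law of $Y$ itself.

A *generator* is a conditional $\mu$-density $g(x|y)$. A *kernel* is a finite measurable function $k(x,y)\ge0$. Its odds ratio model is
$$
\mathcal S(k)=\{\text{probability densities } a(x)k(x,y)b(y):\ a,b\ge0 \text{ measurable}\}.
$$
*Code lengths* on a countable family are numbers $\Delta\ge 0$ with $\sum e^{-\Delta}\le1$.

**Matching generator.** For a density $m$ of instances and a kernel $k$, put
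$$
W_k=\frac1{N!}\sum_{\tau}\prod_{i=1}^Nk(x_i,y_{\tau(i)}),\qquad
M(x_{1:N}|y_{1:N})=\frac{\prod_{i}k(x_i,y_i)}{W_k}\prod_{i=1}^Nm(x_i). \tag{2}
$$
The sum is over permutations, and the fraction is read as $1$ when $W_k=0$. This fraction averages to $1$ over permutations of the $x_i$, so $M(\cdot|y_{1:N})$ is a probability density. It describes drawing $N$ instances from $m$ and matching them to the labels with probability proportional to the product of the kernel values. Positive factors $a(x)b(y)$ cancel from (2).

Given pairs $z_{1:N-1}$ and a query label $y$, set $y_N=y$. For an ordering of $\{1,\dots,N\}$, take the conditional density under $M(\cdot|y_{1:N})$ of $x_N$ given those $x_i$ whose indices precede $N$. If the conditioning values have density zero, use $m$. The average over all orderings is the matching generator $g(x|y;z_{1:N-1})$. It is symmetric in the training pairs. For $2J$ pairs, define
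$$
\bar g(x|y;z_{1:2J})=\frac1J\sum_{N=J+1}^{2J}g(x|y;z_{1:N-1}). \tag{3}
$$

**Selection.** Given a validation sample and a countable family of generators with code lengths, let
$$
\Psi(g,g')=\sum_i\frac{\sqrt{g'}-\sqrt g}{\sqrt{g'}+\sqrt g}(X_i|Y_i),\qquad
\Upsilon(g)=\sup_{g'}\{\Psi(g,g')-32\Delta(g')\}+32\Delta(g), \tag{4}
$$
with $0/0=0$. Following [3], select the first $g$ with $\Upsilon(g)\le\inf\Upsilon+1$.

**Coupled generator.** Let $n\ge24$. Form three disjoint blocks of $n_1=\lfloor n/3\rfloor$ pairs, and put $J=\lfloor n_1/8\rfloor$.

*Step 1.* From the first block and the unlabeled sample, obtain any estimate $\widehat m$ of $p_X$. Choose countable families $\mathcal K$ of kernels, $\mathcal B$ of conditional densities $f(y|x)$, and $\mathcal D$ of direct generators, each with code lengths. They may depend on the data used in this step, and $\mathcal B$ and $\mathcal D$ may be empty.

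*Step 2.* For each integer $1\le s\le n_1/2$, form $2s$ disjoint groups of size $\lfloor n_1/(2s)\rfloor$ in the second block. There are at most $4^s$ unions of $s$ groups, and each contains at least $n_1/4\ge2J$ pairs. For every such union and every $k\in\mathcal K$, compute (3) with $m=\widehat m$ from the first $2J$ pairs of the union. Give this candidate the code length $\Delta(k)+3s+2$.

*Step 3.* Add the indirect generators proportional to $\widehat m(x)f(y|x)$, $f\in\mathcal B$, with code lengths $\Delta(f)+2$, using $\widehat m$ where the normalization fails. Add each $g\in\mathcal D$ with code length $\Delta(g)+2$. Apply (4) on the third block, and call the result $\widehat p^{\,c}$.

## 3 Theory

As in [7], let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and measure the generation error by
$$
d^2(g)=\mathbb E_Y\,h^2\big(p_{X|Y}(\cdot|Y),g(\cdot|Y)\big).
$$
Unless stated otherwise, $C$ and $c$ are positive universal constants that may change from line to line. Define
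$$
\begin{aligned}
R_o&=\inf_{k\in\mathcal K,\ q\in\mathcal S(k)}\{h^2(p,q)+\Delta(k)/n\},\\
R_b&=\inf_{f\in\mathcal B}\{\mathbb E_Xh^2(p_{Y|X},f)+\Delta(f)/n\},\\
R_{\rm f}&=\inf_{g\in\mathcal D}\{d^2(g)+\Delta(g)/n\},
\end{aligned}
$$
and $e_m=h(p_X,\widehat m)$. Finally, let
$$
r=\frac{p}{p_Xp_Y},\qquad \sigma_n=\mathbb E\min\Big\{1,\frac{r(X,Y)}n\Big\},\qquad \Gamma_n=\sigma_n\log\frac e{\sigma_n}.
$$

**Theorem 1** (Generation error). *For every $p$, $n\ge24$ and $t\ge1$, conditionally on Step 1, with probability at least $1-3e^{-t}$,*
$$
d^2(\widehat p^{\,c})\le C\Big[\min\big\{e_m^2+R_o+\Gamma_n,\ \ e_m^2+R_b,\ \ R_{\rm f}\big\}+\frac tn\Big]. \tag{5}
$$

The first entry of the minimum is the new one. The other two follow routinely from [3] and the inversion argument of [7]. Since $p_Xf\in\mathcal S(f)$, the choice $\mathcal K=\mathcal B$ already gives $R_o\le R_b$. The gap can be of constant order, because $R_o$ charges nothing for approximating or encoding $a$ and $b$.

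The term $\Gamma_n$ tends to zero for every $p$, by dominated convergence. With the chi-square information $\chi^2=\mathbb E\,r(X,Y)-1$, we have for all $u>0$
$$
\sigma_n\le\frac{1+\chi^2}n,\qquad \sigma_n\le P\{\log r(X,Y)>\log n-u\}+e^{-u}.
$$
Hence $\Gamma_n=O(n^{-1}\log n)$ whenever $\chi^2<\infty$, whatever the dimension or regularity of $Y$. If $\log r$ concentrates around the mutual information, $\Gamma_n$ becomes small once $\log n$ exceeds the mutual information by more than the fluctuations of $\log r$. This threshold is familiar from channel resolvability [9].

We next recover Theorem 1 of [7]. Fix $A\ge1$. Say that classes $\mathcal F^{(1)},\mathcal F^{(2)},\dots$ have *rate $\eta$ at sample size $N$* if $N\eta^2\ge1$ and some $\mathcal F^{(s)}$ with $s\le AN\eta^2$ has two properties: it contains a point within $A\eta$ of the truth, and it is covered by $\exp(AN\eta^2)$ balls of radius $A\eta$. The distance is $h$ for $p_X$ and $(\mathbb E_Xh^2)^{1/2}$ for $p_{Y|X}$.

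**Corollary 1** (Entropy conditions). *Suppose that given classes for $p_X$ have rate $\eta_m$ at sample size $n+\tilde n$, and given classes for $p_{Y|X}$ have rate $\eta_b$ at sample size $n$. Then $\widehat m$ and $\mathcal B$ can be chosen, without knowledge of $p$, $A$ or the rates, so that*
$$
P\{d(\widehat p^{\,c})>C_A(\eta_b+\eta_m)\}\le3e^{-n\eta_b^2}+e^{-(n+\tilde n)\eta_m^2},
$$
*where $C_A$ depends only on $A$. The hypotheses of Theorem 1 of [7], with $n\eta_b^2\ge1$ and $(n+\tilde n)\eta_m^2\ge1$, imply the present ones with the same rates.*

Under the Kullback–Leibler divergence $K$, a single matching generator satisfies a bound with leading constant one. When $\chi^2<\infty$, let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the singular values of the operator $T\varphi=\mathbb E[\varphi(Y)|X]$. Then $\chi^2=\sum_{j\ge1}\lambda_j^2$, and $\rho=\lambda_1$ is the maximal correlation.

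**Theorem 2** (Kullback–Leibler error). *Fix $m$ and $\mathcal K$. Replace $M$ in (2) by its mixture over $k\in\mathcal K$ with weights proportional to $e^{-\Delta(k)}$, and let $\widehat g=g(\cdot|\cdot\,;Z_{1:n})$. If $\chi^2<\infty$ and $N=n+1$, then*
$$
\begin{aligned}
\mathbb E\,\mathbb E_YK(p_{X|Y},\widehat g)\le{}& K(p_X,m)+\inf_{k\in\mathcal K,\ q\in\mathcal S(k)}\Big\{K(p,q)+\frac{\Delta(k)}N\Big\}\\
&+\frac{\chi^2}N\min\Big\{\frac1{1-\rho^2},\ \log\Big(e+\frac{eN}{\chi^2}\Big)\Big\}.
\end{aligned}
$$

In the next theorem, the loss $d$ is computed under the law that generates the data.

**Theorem 3** (Optimality). *(a) Let $p$ be any density with $\chi^2<\infty$ and $\rho<1$. For $\epsilon>0$, let $\mathcal N_\epsilon$ consist of all $q\in\mathcal S(p)$ with $q_X=p_X$ and $e^{-\epsilon}p\le q\le e^\epsilon p$. Then, for any sequence $\tilde n$,*
$$
\liminf_{n\to\infty}\ n\,\inf_{\widehat g}\sup_{q\in\mathcal N_\epsilon}\mathbb E_q\,d^2(\widehat g)\ge\chi^2/4 .
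$$

*(b) Let $H_m,H_o\ge1$, $H_\chi\ge2$ and $2/3\le\rho_0<1$. For finite classes $\mathcal F_m$ and $\mathcal K$, let $\mathcal P$ consist of all $p\in\bigcup_{k\in\mathcal K}\mathcal S(k)$ with $p_X\in\mathcal F_m$, $\chi^2\le H_\chi$ and $\rho\le\rho_0$. Then*
$$
\sup\ \inf_{\widehat g}\sup_{p\in\mathcal P}\mathbb E\,d^2(\widehat g)\ \asymp\ \min\Big\{1,\ \frac{H_m}{n+\tilde n}+\frac{H_o+H_\chi}{n}\Big\}.
$$
*The first supremum is over all sample spaces and all classes with $\log|\mathcal F_m|\le H_m$ and $\log|\mathcal K|\le H_o$. The implied constants depend only on $\rho_0$.*

**Remarks.** In (a), both the marginal and the odds ratio are known. Theorem 2 then gives $n\,\mathbb E d^2(\widehat g)\le\chi^2/(1-\rho^2)$, so the upper and lower constants differ by the factor $4/(1-\rho^2)$. By (b), the term $\Gamma_n$ cannot in general be improved by more than its logarithm. We do not know whether that logarithm is necessary when $\rho$ is close to one.

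## 4 Sentence generation given a topic

Let $X$ be a whole sentence with numerical embedding $\mathcal E(X)$, and let $Y$ be a vector representing a topic or prompt. In [7], $p_{Y|X}$ is either a softmax of $\theta\mathcal E(x)$ or a Gaussian with mean $\theta\mathcal E(x)$. Both models have the kernel
$$
k_\theta(x,y)=\exp\{y'\theta\mathcal E(x)\},
$$
and each fixes one particular baseline $b$. By (1), a wrong baseline generally biases the indirect generator. We leave the baseline free, so the labels may be discrete, continuous or singular. Let $\Lambda_b$ be the number of entries of $\theta$.

**Corollary 2** (Theoretical example). *Let $B\ge1$. Suppose $p\in\mathcal S(k_\theta)$ with $\|\theta\|_F\le B$, $\mathbb E\|Y\|^2\le B^2$ and $\mathbb E\|\mathcal E(X)\|^2\le B^2$. For a finite family $\mathcal K$ not depending on $p$, and every $t\ge1$, with probability at least $1-3e^{-t}$,*
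$$
d^2(\widehat p^{\,c})\le C\Big\{e_m^2+\frac{\Lambda_b\log(nB)+t}n+\Gamma_n\Big\}.
$$

To see the gain, take $\|\mathcal E\|\le B$ and consider all such $p$ with $\chi^2\le B$. Let $p_X$ range over a class whose minimax squared Hellinger risk from $N$ observations has order $N^{-\beta}$, where $0<\beta<1$. If $\tilde n\ge n^{1/\beta}$, Corollary 2 gives squared error $O_p(n^{-1}\log n)$ uniformly over this family.

Neither bound of [7] reaches this rate. The family contains $p_Xp_Y$ for every density $p_Y$ on the unit ball, and such densities cannot be estimated uniformly consistently [8]. Since $\eta_b$ bounds the error of an estimator of $p_{Y|X}$, no choice of model makes $\eta_b$ tend to zero uniformly. A direct generator must learn $p_X$ from the $n$ pairs, so its worst-case risk is at least of order $n^{-\beta}$.

## Appendix

Lemmas 1–4 are stated and proved at the end. We repeatedly use that marginalization does not increase $h$. In particular, for any joint density $q$ and any generator $g$,
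$$
d(g)=h(p,p_Yg)\le h(p,q)+h(q,q_Yg)+h(q_Y,p_Y)\le 2h(p,q)+h(q,q_Yg). \tag{6}
$$

**Proof of Theorem 1.** Condition on Step 1 and write $m=\widehat m$. Fix $k\in\mathcal K$ and $q\in\mathcal S(k)$ attaining $R_o$ within $1/n$. Put
$$
\varepsilon^2=h^2(p,q)+e_m^2+\Gamma_n .
$$
We claim that, with probability at least $1-2e^{-t}$, Step 2 produces a candidate $\bar g$ with
$$
d^2(\bar g)\le C(\varepsilon^2+t/n),\qquad \Delta(\bar g)\le\Delta(k)+C(n\varepsilon^2+t). \tag{7}
$$
Since $d^2\le2$, we may assume that $\varepsilon^2+t/n$ is below a small universal constant. Otherwise any candidate with kernel $k$ and $s=1$ satisfies (7).

*A set of good pairs.* Let $G$ be the set of $(x,y)$ at which $p>0$, the marginals of $p$ and $q$ are positive and finite, and
$$
q/4\le p\le4q,\qquad p_X\le4q_X,\qquad p_Y\le4q_Y,\qquad p_X\le4m,\qquad r\le n .
$$
By Lemma 1,
$$
\delta:=P(G^c)\le13h^2(p,q)+4e_m^2+\sigma_n\le13\varepsilon^2\le1/2.
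$$
Let $\bar p=p1_G/(1-\delta)$, so that $h^2(p,\bar p)\le2\delta$. With $w=q/(q_Xq_Y)$, the definition of $G$ gives
$$
\int_Gqw\le256\int_Gpr\le256\,n\sigma_n. \tag{8}
$$

*The likelihood ratio on good pairs.* Draw $N\le n$ independent pairs from $\bar p$, and let
$$
L_N=\frac{\prod_i\bar p_{X|Y}(X_i|Y_i)}{M(X_{1:N}|Y_{1:N})}.
$$
The kernels $w$ and $k$ differ by row and column factors that are positive at the sample points. We may therefore replace $k$ by $w$ in (2). With all products taken over the sample,
$$
L_N=\Big(W_w\prod\frac q{\bar p}\Big)\cdot\prod\frac{\bar p}q\cdot\prod\frac{\bar p}q\cdot\prod\frac{q_Y}{\bar p_Y}\cdot\prod\frac{q_X}{\bar p_X}\cdot\prod\frac{\bar p_X}m .
$$
We bound the means of these six factors.

- The first has mean $\mathbb E_q[W_w1_{G^N}]$. By (8) and Lemma 2, this is at most $\exp\{256n\sigma_n\log(e+e/\sigma_n)\}\le\exp(512n\Gamma_n)$.
- By Lemma 1, the second and third each have mean at most $\{(1-\delta)^{-2}(1+9h^2(p,q))\}^N$.
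- The fourth and fifth have mean at most one.
- Since $\bar p_X\le p_X1\{p_X\le4m\}/(1-\delta)$, Lemma 1 bounds the mean of the sixth by $\{(1-\delta)^{-2}(1+9e_m^2)\}^N$.

Hölder's inequality gives $\mathbb E L_N^{1/6}\le\exp(Cn\varepsilon^2)$. Now use Lemma 3, the bound $J\ge n/64$, and (6) with $\bar p$ in place of $q$. They show that (3), computed from $2J$ independent pairs with density $\bar p$, satisfies $d^2(\bar g)\le C(\varepsilon^2+t/n)$ with probability at least $1-e^{-t}$.

*Finding good pairs.* Let $I$ be the set of indices in the second block with $Z_i\notin G$. Since $\mathbb Ee^{|I|}\le e^{2n_1\delta}$, with probability at least $1-e^{-t}$,
$$
|I|\le s:=\lceil2n_1\delta+t\rceil .
$$
Our smallness assumption gives $s\le n_1/2$. On this event, at least $s$ of the $2s$ groups avoid $I$. Take the union of the first $s$ such groups. This choice depends only on $I$, so, given $I$, its pairs are independent with density $\bar p$. The preceding paragraph applies to the corresponding candidate. Its code length is $\Delta(k)+3s+2$, which proves (7).

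*The other candidates.* For $f\in\mathcal B$, apply (6) with $q=mf$ and $g=q_{X|Y}$. This gives
$$
d(g)\le2h(p,mf)\le2\big\{e_m+(\mathbb E_Xh^2(p_{Y|X},f))^{1/2}\big\}.
$$
The members of $\mathcal D$ are candidates themselves.

Consequently, whichever entry attains the minimum in (5), with probability at least $1-2e^{-t}$ some candidate has $d^2+\Delta/n$ bounded by the right side of (5). The code lengths of all candidates satisfy
$$
\sum e^{-\Delta}\le e^{-2}\Big(2+\sum_{s\ge1}4^se^{-3s}\Big)<1.
$$
Lemma 4 on the independent third block completes the proof. □

**Proof of Theorem 2.** Draw $N=n+1$ pairs from $p$, and let $L=\prod_ip_{X|Y}(X_i|Y_i)/M(X_{1:N}|Y_{1:N})$, where $M$ is the mixture. Identity (9) below holds for this $M$ too. Exchangeability, convexity of $K$, and the chain rule along each ordering give
$$
N\,\mathbb E\,\mathbb E_YK(p_{X|Y},\widehat g)\le\mathbb E\log L .
$$
We may assume $K(p_X,m)<\infty$. Fix $k\in\mathcal K$ and $q\in\mathcal S(k)$ with $K(p,q)<\infty$. Then $q(Z_i)>0$ almost surely, so $q$ may replace $k$ in (2). Keep only this component of the mixture, and use $W_p=W_r\prod p_Xp_Y$. This yields
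$$
L\le e^{\Delta(k)}\cdot\prod\frac{p_X}m\cdot\prod\frac pq\cdot\frac{W_q}{W_p}\cdot W_r .
$$
Both $W_p$ and $W_q$ are probability densities invariant under permutations of the labels. Symmetrizing $\prod p$ gives $\mathbb E[W_q/W_p]=\int_{W_p>0}W_q\le1$. By Jensen's inequality,
$$
\mathbb E\log L\le\Delta(k)+NK(p_X,m)+NK(p,q)+\log\mathbb EW_r .
$$

Lemma 2, with $G$ the whole space, gives $\log\mathbb EW_r\le\chi^2\log(e+eN/\chi^2)$. By the same symmetrization, $\mathbb EW_r$ is also the second moment of $W_r$ under independent marginals. By [2] and [11, Theorem 1], that moment is the coefficient of $z^N$ in $\prod_{j\ge0}(1-z\lambda_j^2)^{-1}$. Since $\lambda_0=1$, this coefficient is a partial sum of the nonnegative coefficients of $\prod_{j\ge1}(1-z\lambda_j^2)^{-1}$. Hence, for $\rho<1$,
$$
\log\mathbb EW_r\le-\sum_{j\ge1}\log(1-\lambda_j^2)\le\frac{\chi^2}{1-\rho^2}.\qquad\square
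$$

**Proof of Theorem 3.** (a) We may assume $\chi^2>0$. Let $\varphi=(\varphi_1,\dots,\varphi_l)$ be bounded functions of $y$, and put
$$
p_\theta(x,y)=p(x,y)\,\frac{e^{\theta'\varphi(y)}}{\mathbb E[e^{\theta'\varphi(Y)}|X=x]}.
$$
For small $\theta$, this density lies in $\mathcal N_\epsilon$. The law of the unlabeled sample does not depend on $\theta$, so that sample acts only as external randomization.

Write $S=T^*T$. The family is differentiable in quadratic mean at zero, with score $\varphi(y)-T\varphi(x)$ and information matrix $\mathcal I_{ij}=\langle\varphi_i,(1-S)\varphi_j\rangle$. The score of $p_\theta(x|y)$ is $v=S\varphi(y)-T\varphi(x)$, with covariance matrix $V_{ij}=\langle\varphi_i,(S-S^2)\varphi_j\rangle$.

Suppose $\lambda_l>0$, and take the $\varphi_j$ close in $L^2$ to orthonormal eigenfunctions of $S$ with eigenvalues $\lambda_1^2,\dots,\lambda_l^2$. Then $\mathcal I$ and $V$ are invertible, and $\operatorname{tr}(V\mathcal I^{-1})$ is as close as we wish to $\sum_{j=1}^l\lambda_j^2$.

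In $L^2(\mu\otimes P_Y)$,
$$
\sqrt{p_\theta(x|y)}=\sqrt{p(x|y)}\,(1+\theta'v/2)+O(|\theta|^2).
$$
Let $\widehat\theta$ be the coefficient vector of the orthogonal projection of $\sqrt{\widehat g}-\sqrt{p(x|y)}$ onto the span of the functions $v_j\sqrt{p(x|y)}/2$. The label marginals of $p_\theta$ and $p$ agree up to a uniform factor $1+O(|\theta|)$. So the loss under $p_\theta$ satisfies
$$
d(\widehat g)\ge(1-O(|\theta|))\,\tfrac12|V^{1/2}(\widehat\theta-\theta)|-O(|\theta|^2).
$$
The local asymptotic minimax theorem [20, Theorem 8.11] states that
$$
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le R/\sqrt n}n\,\mathbb E_\theta|V^{1/2}(\widehat\theta-\theta)|^2\ge\operatorname{tr}(V\mathcal I^{-1}).
$$
On these neighborhoods $\sqrt n|\theta|^2\to0$. The limit in (a) is therefore at least $\frac14\sum_{j=1}^l\lambda_j^2$ for every admissible $l$, which proves (a).

(b) For the upper bound, apply the progressive mixture rule to the unlabeled instances and $\lceil n/2\rceil$ labeled instances. From $N$ observations with density in $\mathcal F_m$, this rule has Kullback–Leibler risk at most $\log|\mathcal F_m|/(N+1)$ [4, 21]. Apply Theorem 2 to the remaining pairs with $\Delta(k)=H_o$, and use $h^2\le\min(2,K)$.

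For the lower bound, let $x=(u,s)\in\{1,\dots,D\}\times\{\pm1\}$, $\theta\in\{\pm1\}^D$ and $0<\delta\le1/4$. We use three families.

1. Take $D=\lfloor H_m\rfloor$, $Y\equiv1$, and $p_\theta(x|y)=(1+\delta\theta_usy)/(2D)$. There are $2^D$ marginals and one kernel, and $\chi^2=\rho=0$.
2. Take $D=\lfloor H_o\rfloor$ and the same conditional densities, with $Y$ uniform on $\{\pm1\}$. There is one marginal and there are $2^D$ kernels, and $\chi^2=\rho^2=\delta^2$.
3. Take $D=\lfloor H_\chi/2\rfloor$, and let $Y$ range over the same set as $X$. With $b(u,s)=1+\delta\theta_us$, put
$$
p_\theta(x,y)=\frac{(1+2D\,1\{x=y\})\,b(y)}{4D^2\,(1+b(x))}.
$$

In the third family, the $X$-marginal is uniform and the kernel is fixed. With $\alpha=2/(4-\delta^2)$, direct calculation gives
$$
r(x,y)=\frac{1+2D\,1\{x=y\}}{(1+b(x))\{\alpha+(1+b(y))^{-1}\}},\qquad
P_\theta(X=y|Y=y)=\frac{1+1/(2D)}{1+\alpha(1+b(y))},
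$$
and $p_Y\ge1/(4D)$. In particular $1/3\le r\le2D$, so $\chi^2\le H_\chi$. The lower bound on $r$ makes $p_\theta$ a mixture of the product of its marginals, with weight $1/3$, and another coupling. Hence $\rho\le2/3$. Moreover,
$$
d^2(g)\ge\frac1{4D}\sum_y\{g(y|y)-P_\theta(X=y|Y=y)\}^2 .
$$
For $y=(u,s)$, the probability in this sum depends only on $\theta_u$, and it changes by at least $c\delta$ when $\theta_u$ flips.

In each family, the loss therefore dominates a sum of $D$ squared distances, where the $u$th target depends only on $\theta_u$ and its two values are at squared distance at least $c\delta^2/D$. Flipping $\theta_u$ changes $p_\theta$ by a factor $1+O(\delta)$ on a set of probability $O(1/D)$, and nowhere else. Neighbors thus have $h^2\le C\delta^2/D$ per observation.

Let $N=n+\tilde n$ in the first family. Let $N=n$ in the other two, where the unlabeled sample is uninformative. Assouad's lemma [19, Theorem 2.12], with $\delta^2=c\min(1,D/N)$, gives risk at least $c\min(1,D/N)$. The largest of the three bounds has the stated order. □

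**Proof of Corollary 1.** Put $N=n+\tilde n$. For each nonempty marginal class $\mathcal F^{(s)}$ and each integer $j\ge1$, take a subset of at most $e^j$ points whose covering radius is within $1/N$ of the smallest possible. Give its points the code length $s+2j$. These are valid code lengths, since $\sum_{s,j}e^{-s-j}<1$.

For $j=\lceil AN\eta_m^2\rceil$, some such point is within $3A\eta_m+1/N$ of $p_X$ and has code length at most $C_AN\eta_m^2$. Select $\widehat m$ by (4), with a constant label, from the $n_1+\tilde n\ge N/4$ available instances. Lemma 4 gives $e_m\le C_A\eta_m$ with probability at least $1-e^{-N\eta_m^2}$.

Construct $\mathcal B$ in the same way, with $n$ in place of $N$, using the known distance $h(\widehat mf,\widehat mf')$. This differs from $h(p_Xf,p_Xf')$ by at most $2e_m$. Hence $R_b\le C_A(\eta_b^2+e_m^2)$, and Theorem 1 with $t=n\eta_b^2$ proves the inequality.

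For the last assertion, use the notation of [7] and take
$$
\mathcal F^{(s)}=\{f\in\mathcal F_b:\lambda_bJ_b(f)\le s/n\}.
$$
For $s=\lceil c_9n\eta_b^2\rceil$, this class contains the approximating point $p^*_{Y|X}$ of [7]. That point is within $\eta_b$ of the truth, because the discrepancy $\rho_b$ of [7] dominates $K$, and hence $h^2$.

If $\lambda_b>0$, apply condition (6) of [7] at $k=\lceil s/(n\lambda_b)\rceil$. Then $L=c_1\epsilon_b^2+\lambda_b(k-1)=O(\eta_b^2)$. When $L\le1$, the interval of integration has length at least $\sqrt L$, so monotonicity of the entropy gives
$$
H(\sqrt{2L}/c_3,\mathcal F_{b,k})\le c_2^2nL.
$$
These brackets give the required cover. When $L>1$, a single ball suffices. If $\lambda_b=0$, the entropy bound is uniform in $k$ and passes to the increasing union through packing numbers. The marginal classes are treated identically. □

**Proof of Corollary 2.** Take a net of the Frobenius ball of radius $B$ with mesh $B^{-2}n^{-3/2}$ and at most $(3B^3n^{3/2})^{\Lambda_b}$ points. Let $\mathcal K$ consist of the corresponding kernels, with $\Delta=\log|\mathcal K|$. For the net point $\vartheta$ nearest to $\theta$, define
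$$
q\propto p\,\exp\{y'(\vartheta-\theta)\mathcal E(x)\}\,1\{\|y\|\le B\sqrt n\}\,1\{\|\mathcal E(x)\|\le B\sqrt n\}.
$$
Then $q\in\mathcal S(k_\vartheta)$. The truncation removes probability at most $2/n$, and on the remaining set the exponent is at most $n^{-1/2}$ in absolute value. Thus $h^2(p,q)\le C/n$ and $R_o\le C\Lambda_b\log(nB)/n$. Apply Theorem 1. □

**Lemma 1.** *For probability densities $p,q$ and $h=h(p,q)$,*
$$
\int_{p>4q}p\le4h^2,\qquad\int_{q>4p}p\le h^2,\qquad\int_{0<p\le4q}\frac{p^2}q\le1+9h^2 .
$$

**Proof of Lemma 1.** On the first two sets, $(\sqrt p-\sqrt q)^2$ is at least $p/4$ and $p$, respectively. On $\{p\le4q,\ q>0\}$,
$$
p^2/q=(p-q)^2/q+2p-q\le9(\sqrt p-\sqrt q)^2+2p-q.
$$
The function $2p-q$ integrates to one and is nonnegative off this set. □

**Lemma 2** (Truncated permanent). *Let $q$ be a joint density and $w=q/(q_Xq_Y)$. Suppose $\int_Gqw\le1+\kappa$ with $\kappa\ge0$. For $N$ independent pairs from $q$,*
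$$
\mathbb E_q[W_w1_{G^N}]\le\prod_{i=1}^N(1+\kappa/i)\le\exp\{\kappa\log(e+eN/\kappa)\},
$$
*where the last expression is $1$ for $\kappa=0$.*

**Proof of Lemma 2.** Let $T_w,T_G:L^2(q_Y)\to L^2(q_X)$ be the operators with kernels $w$ and $w1_G$. The first is a conditional expectation and $0\le w1_G\le w$, so both have norm at most one. Also $\|T_G\|_{\rm HS}^2=\int_Gqw\le1+\kappa$. Therefore $F=T_G^*T_w$ satisfies $\|F\|\le1$ and $\|F\|_{\rm HS}^2\le1+\kappa$.

The expectation of $\prod_i1_G(Z_i)\,w(X_i,Y_{\tau(i)})$ factors over the cycles of $\tau$. A fixed point contributes $\int_Gqw\le1+\kappa$. A cycle of length $l\ge2$ contributes
$$
\operatorname{tr}F^l\le\|F\|_{\rm HS}\|F^{l-1}\|_{\rm HS}\le1+\kappa.
$$
The first inequality follows from the identity $\sum_\tau u^{\#\text{cycles}(\tau)}=u(u+1)\cdots(u+N-1)$ with $u=1+\kappa$. For the second,
$$
\sum_{i=1}^N\log(1+\kappa/i)\le\int_0^N\log(1+\kappa/u)\,du\le\kappa+\kappa\log(1+N/\kappa).\qquad\square
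$$

**Lemma 3** (From likelihood ratios to generators). *Let $Z_1,\dots,Z_{2J}$ be independent with density $\bar p$, and put $L_N=\prod_{i\le N}\bar p_{X|Y}(X_i|Y_i)/M(X_{1:N}|Y_{1:N})$. Suppose $\mathbb EL_N^{1/6}\le e^{\Xi/6}$ for $J<N\le2J$. Then, with probability at least $1-e^{-t}$, the generator (3) satisfies*
$$
h^2(\bar p,\bar p_Y\bar g)\le(4\Xi+96t)/J.
$$

**Proof of Lemma 3.** Fix $N$. For an ordering $\tau$, let $g_{i,\tau}$ be the conditional density under $M(\cdot|Y_{1:N})$ of the $i$th instance given the observed instances that precede it. Since $M$ is invariant under permutations of the pairs,
$$
g(\cdot|Y_i;(Z_j)_{j\le N,\,j\ne i})=\frac1{N!}\sum_\tau g_{i,\tau}. \tag{9}
$$
Let $\ell_{i,N}$ be the squared Hellinger distance between (9) and $\bar p_{X|Y}(\cdot|Y_i)$, and let $U_N=\sum_{i\le N}\ell_{i,N}$. Let $h^2_{i,\tau}$ be the corresponding distance for $g_{i,\tau}$.

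Given the labels and the preceding instances, the mean of $\{g_{i,\tau}(X_i)/\bar p_{X|Y}(X_i|Y_i)\}^{1/2}$ is $1-h_{i,\tau}^2/2\le e^{-h_{i,\tau}^2/2}$. Successive conditioning gives
$$
\mathbb E\Big[L_N^{-1/2}\exp\Big(\sum_ih^2_{i,\tau}/2\Big)\Big]\le1.
$$
Average over $\tau$, and use the convexity of $h^2$ and of the exponential, to get $\mathbb E[L_N^{-1/2}e^{U_N/2}]\le1$. Since $0<L_N<\infty$ almost surely, Hölder's inequality yields
$$
\mathbb Ee^{U_N/8}\le\big(\mathbb E[L_N^{-1/2}e^{U_N/2}]\big)^{1/4}\big(\mathbb EL_N^{1/6}\big)^{3/4}\le e^{\Xi/8}. \tag{10}
$$

We now argue as in [1]. Put $\xi_N=\ell_{N,N}\in[0,2]$. Its conditional mean given $Z_{1:N-1}$ is
$$
\zeta_N=h^2\big(\bar p,\ \bar p_Y\,g(\cdot|\cdot\,;Z_{1:N-1})\big).
$$
Let $\mathcal G_N$ be the $\sigma$-field of events invariant under permutations of the first $N$ pairs. These fields decrease in $N$. The variable $\xi_N$ is $\mathcal G_{N-1}$-measurable, and $\mathbb E[\xi_N|\mathcal G_N]=U_N/N$.

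On $[0,1]$ we have $e^{-u}\le1-u/2$ and $e^u\le1+2u$. Conditioning along the forward and reverse filtrations therefore gives
$$
\mathbb E\exp\Big\{\frac1{16}\sum\Big(\frac{\zeta_N}2-\xi_N\Big)\Big\}\le1,\qquad
\mathbb E\exp\Big\{\frac1{16}\sum\Big(\xi_N-\frac{2U_N}N\Big)\Big\}\le1,
$$
with sums over $J<N\le2J$. By (10) and Jensen's inequality, $\mathbb E\exp\{\frac18\sum U_N/N\}\le e^{\Xi/8}$. Hölder's inequality for these three factors gives $\mathbb E\exp(\sum\zeta_N/96)\le e^{\Xi/24}$. Markov's inequality and the convexity of $h^2$ finish the proof. □

**Lemma 4** (Selection, after [3]). *Apply (4) to $N$ independent pairs from $p$. For each fixed candidate $g$ and each $t\ge1$, the selected $\widehat g$ satisfies*
$$
d^2(\widehat g)\le C\{d^2(g)+(\Delta(g)+t)/N\}
$$
*with probability at least $1-e^{-t}$.*

**Proof of Lemma 4.** Let $\psi$ be one summand of $\Psi(g,g')$. Proposition 3 of [3], with dominating measure $\mu\otimes P_Y$ and our normalization of $h$, gives
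$$
\mathbb E\psi\le2d^2(g)-\tfrac3{16}d^2(g'),\qquad\mathbb E\psi^2\le3\{d^2(g)+d^2(g')\}.
$$
Use $e^u\le1+u+u^2$ at $u=\psi/32$, Markov's inequality, and a union bound. With probability at least $1-e^{-t}$, for all $g'$,
$$
\Psi(g,g')\le3Nd^2(g)-\tfrac3{32}Nd^2(g')+32\{\Delta(g')+t\}.
$$
Put $Q=3Nd^2(g)+32\{\Delta(g)+t\}$. On this event $\Upsilon(g)\le Q$. By the antisymmetry of $\Psi$, also $\Upsilon(\widehat g)\ge\frac3{32}Nd^2(\widehat g)-Q$. The claim follows from $\Upsilon(\widehat g)\le\Upsilon(g)+1$. □

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *IEEE Symposium on Foundations of Computer Science*, 2023.

[2] Z. Bai and T. Hsing. The broken sample problem. *Probability Theory and Related Fields*, 131:528–552, 2005.

[3] Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Annals of Statistics*, 46:3767–3804, 2018. Numbering as in arXiv:1605.05051.

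[4] O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

[5] H. Y. Chen. A semiparametric odds ratio model for measuring association. *Biometrics*, 63:413–421, 2007.

[6] K. Y. Chong and L. Feng. Semi-supervised generative learning via latent space distribution matching. arXiv:2603.04223, 2026.

[7] B. Dai, X. Shen, and W. Wong. Coupled generation. *Journal of the American Statistical Association*, 117, 2022.

[8] L. Devroye. On arbitrarily slow rates of global convergence in density estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 62:475–483, 1983.

[9] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39:752–772, 1993.

[10] Z. Harchaoui, L. Liu, and S. Pal. Asymptotics of discrete Schrödinger bridges via chaos decomposition. arXiv:2011.08963, 2020.

[11] S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

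[12] J. D. Kalbfleisch. Likelihood methods and nonparametric tests. *Journal of the American Statistical Association*, 73:167–170, 1978.

[13] C. Liu, Y. Jiao, and J. Huang. Semi-supervised conditional generative learning through stochastic interpolation and sufficient representations. arXiv:2607.16725, 2026.

[14] K. Oko, L. Lin, Y. Cai, and S. Mei. A statistical theory of contrastive pre-training and multimodal generative AI. arXiv:2501.04641, 2025.

[15] G. Osius. Asymptotic inference for semiparametric association models. *Annals of Statistics*, 37:459–489, 2009.

[16] M. Persiianov et al. Inverse entropic optimal transport solves semi-supervised learning via data likelihood maximization. arXiv:2410.02628, 2024.

[17] P. Rigollet and A. J. Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472, 2022.

[18] J. Su, Y. Gao, Y. Zhou, and J. Huang. Semi-supervised conditional diffusion via label augmentation. arXiv:2607.16685, 2026.

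[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[21] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27:1564–1599, 1999.

[22] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34:2180–2210, 2006.
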